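\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\rd}{\mathrm{d}}

\title{A short proof of minimaxity under half-Cauchy type priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits Maruyama and Matsuda (2023), who gave a sufficient condition for a
(generalized) Bayes estimator of a normal mean vector to be minimax when the prior on the
shrinkage coefficient is U-shaped. We give a short proof of their theorem. The factor of the
prior that is singular at full shrinkage is integrated instead of differentiated, and its
effect is controlled by an elementary two-sided bound. One integration by parts and one
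correlation inequality then suffice. The argument also shows that one term of their condition
can be deleted, which enlarges the class of priors covered.

\medskip\noindent
\textbf{MSC2020 subject classifications:} Primary 62C20.\\
\textbf{Keywords and phrases:} minimaxity, shrinkage, U-shaped prior.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let the observation $y$ come from the hierarchy
\begin{equation}\label{model}
y\mid\beta\sim N_p(\beta,I_p),\qquad
\beta\mid\kappa\sim N_p\Bigl(0,\frac{1-\kappa}{\kappa}I_p\Bigr),\qquad
\kappa\sim\pi(\kappa),
\end{equation}
with shrinkage coefficient $\kappa\in(0,1)$, and let $\beta$ be estimated under the loss
$\|\hat\beta-\beta\|^2$. The estimator $y$ is minimax with constant risk $p$, so any estimator
whose risk never exceeds $p$ is minimax.

The half-Cauchy prior recommended by \citet{PS2012} is
$\pi(\kappa)\propto\kappa^{-1/2}(1-\kappa)^{-1/2}$. With this example in mind,
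\citet{MM2023} studied the possibly improper priors
\begin{equation}\label{prior}
\pi(\kappa)=\kappa^{a-1}(1-\kappa)^{b-1}h(\kappa).
\end{equation}
Here $h$ is positive and differentiable on $(0,1)$, and we put
$H(\kappa)=\kappa h'(\kappa)/h(\kappa)$. Our assumptions are the following.
\begin{enumerate}[label=\textbf{A.\arabic*},leftmargin=*]
\item\label{A.1} $a\geq -p/2$, and $H$ is bounded with $\lim_{\kappa\to0}H(\kappa)=0$.
\item\label{A.2} $0<b<1$.
\end{enumerate}
Both hold under the hypotheses of their main result, Theorem 3.1 of \citet{MM2023}, which is
restated below as Corollary~\ref{cor:MM}. They also take $a<1$ to obtain a U-shape; we do not
need this.

The case $b\geq1$ was treated by \citet{FSW1998}. For $b<1$, the derivative of
$(1-\kappa)^{b-1}$ is not integrable, and the usual integration by parts breaks down; see
\citet{MS2009} for a discussion of this obstacle. \citet{Maruyama1998} obtained minimaxity for
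$h\equiv1$ and $(p+2a+2)/(3p/2+a)\leq b<1$. For general $h$, \citet{MM2023} compensate for the
singularity with an antiderivative of the exponential factor that vanishes at $\kappa=1$. This
leaves six ratios of integrals to be bounded, and their proof uses a power series expansion,
three integrations by parts and three correlation inequalities. Later, \citet{MM2024} reached
the half-Cauchy prior itself, for $p\geq7$, through confluent hypergeometric functions and
interval arithmetic. That work is confined to $h\equiv1$ and does not contain the earlier
theorem.

Our proof never differentiates $(1-\kappa)^{b-1}$. We integrate it together with the
exponential factor, so that $b$ enters only through a non-negative weight, which is within a
factor $1/b$ of its value for $b=1$. We also keep the unbiased risk estimate as a single
posterior expectation. Then $H$ can be removed from the integrand by one pointwise inequality,
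and no ratios of integrals have to be compared. As a by-product, the size of $\inf H$ drops out
of the condition for minimaxity.

The reduction to an unbiased risk estimate is due to \citet{Stein1981}. The splitting of $H$
into a monotone part and a bounded part is taken from \citet{MM2023} and goes back to
\citet{FSW1998}. Integration by parts against a tail integral is a familiar device in
Stein-type identities \citep[see][Section 2]{MS2009}, and comparison at a point of sign change
is the classical way to prove Chebyshev's correlation inequality.

Section~\ref{sec:posterior} records the standard formulas for the estimator and its risk.
Section~\ref{sec:minimax} contains the theorem and its proof. Section~\ref{sec:examples} gives
priors that satisfy the new condition but not the earlier one.

\section{Properties of the posterior and the risk}
\label{sec:posterior}
Write
\[
q=p/2+a\geq0,\qquad w=\|y\|^2/2,\qquad g(\kappa)=(1-\kappa)^{b-1}e^{-w\kappa}.
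\]
Under \eqref{model} we have $y\mid\kappa\sim N_p(0,\kappa^{-1}I_p)$, so the marginal density is
\[
m(y)=(2\pi)^{-p/2}\int_0^1\kappa^{q-1}h(\kappa)g(\kappa)\,\rd\kappa .
\]
Since $H$ is bounded, $h$ is bounded near $\kappa=1$. Hence $m$ is finite exactly when
\begin{equation}\label{finite}
\int_0^1\kappa^{q-1}h(\kappa)\,\rd\kappa<\infty .
\end{equation}
For $q>0$ this is automatic, because $H\geq-q/2$ near $0$ gives $h(\kappa)=O(\kappa^{-q/2})$.
For $q=0$ it is the condition for the posterior to exist. As in \citet{MM2023}, the estimator
is considered only when $m$ is finite, so \eqref{finite} is in force throughout.

Let $E_w$ denote expectation under the posterior density of $\kappa$, which is proportional to
$\kappa^{q-1}h(\kappa)g(\kappa)$, and let $E_\beta$ denote expectation over
$y\sim N_p(\beta,I_p)$. Because $E[\beta\mid y,\kappa]=(1-\kappa)y$, the (generalized) Bayes
estimator is
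\begin{equation}\label{estimator}
\hat\beta=(1-\mu)y,\qquad \mu=\mu(w)=E_w[\kappa]\in(0,1).
\end{equation}

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item\label{basic.1} $\kappa^qh(\kappa)\to0$ as $\kappa\to0$.
\item\label{basic.2} The risk of \eqref{estimator} is
\begin{equation}\label{risk}
E_\beta\|\hat\beta-\beta\|^2
=p+E_\beta\bigl[\,4wE_w[\kappa(\kappa-\mu/2)]-2p\mu\,\bigr].
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
{}[Part \ref{basic.1}] The derivative of $\kappa^qh$ is $(q+H)\kappa^{q-1}h$, which is
integrable. So $\kappa^qh$ has a finite limit at $0$, and a positive limit would contradict
\eqref{finite}.

[Part \ref{basic.2}] The identity of \citet{Stein1981} states that
\[
E_\beta\|y-\gamma(y)-\beta\|^2
=p+E_\beta\bigl[\|\gamma(y)\|^2-2\operatorname{div}\gamma(y)\bigr]
\]
if $\gamma:\mathbb{R}^p\to\mathbb{R}^p$ is continuously differentiable with partial derivatives
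of at most polynomial growth. Differentiation under the integral sign gives
$\mu'(w)=\mu^2-E_w[\kappa^2]\in[-1,0]$, so the identity applies to $\gamma(y)=\mu y$.
Substituting $\|\gamma\|^2=2w\mu^2$ and $\operatorname{div}\gamma=p\mu+2w\mu'(w)$ yields
\eqref{risk}.
\end{proof}

\section{Minimaxity}
\label{sec:minimax}
Set $H(0)=0$ and define
\[
H_1(\kappa)=\inf_{t\leq\kappa}H(t),\qquad H_2(\kappa)=H(\kappa)-H_1(\kappa),\qquad
M=\sup_{\kappa}H_2(\kappa).
\]
Thus $H_1$ is non-increasing with $H_1(0)=0$, and $0\leq H_2\leq M$.

\begin{thm}\label{thm:main}
Under \ref{A.1} and \ref{A.2}, the estimator \eqref{estimator} is minimax whenever
\begin{equation}\label{condition}
\delta:=\frac{3p}{2}+a-\frac{p+2a+2+2M}{b}\geq0 .
\end{equation}
\end{thm}

The singularity at $\kappa=1$ is handled entirely by the next lemma.

\begin{lem}\label{lem:weight}
For $w\geq0$ and $0<\kappa<1$, let
\[
\rho(\kappa)=\frac{w}{g(\kappa)}\int_\kappa^1g(t)\,\rd t,\qquad
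r(\kappa)=1-e^{-w(1-\kappa)}.
\]
Then $r(\kappa)\leq\rho(\kappa)\leq r(\kappa)/b$.
\end{lem}

\begin{proof}
Put $x=w(1-\kappa)$. The substitution $1-t=(1-\kappa)s$ turns $\rho(\kappa)$ into the middle
term of
\[
x\int_0^1e^{x(s-1)}\,\rd s\;\leq\;x\int_0^1s^{b-1}e^{x(s-1)}\,\rd s
\;\leq\;x\int_0^1s^{b-1}e^{x(s^b-1)}\,\rd s .
\]
Both inequalities follow from $s\leq s^b$. The outer terms equal $1-e^{-x}$ and $(1-e^{-x})/b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $w\geq0$. We bound the term $wE_w[\kappa(\kappa-\mu/2)]$ in \eqref{risk}.

\medskip\noindent
[Integration by parts]\quad For any constant $c$,
\[
\{\kappa^qh(\kappa)(\kappa-c)\}'
=\kappa^{q-1}h(\kappa)\{\kappa+(q+H(\kappa))(\kappa-c)\},
\qquad (\rho g)'=-wg,
\]
and both derivatives are integrable on $(0,1)$. The product of the bounded functions
$\kappa^qh(\kappa)(\kappa-c)$ and $\rho g$ vanishes at $0$ by Lemma~\ref{lem:basic}, and at $1$
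by the definition of $\rho$. Therefore
\begin{equation}\label{parts}
wE_w[\kappa(\kappa-c)]=E_w\bigl[\rho(\kappa)\{\kappa+(q+H(\kappa))(\kappa-c)\}\bigr].
\end{equation}

\medskip\noindent
[The choice of $c$]\quad Let $\theta=\max\{0,\,q+H_1(\mu/2)\}\in[0,q]$. The function
$f=q+H_1-\theta$ is non-increasing, with $f(0)\geq0\geq f(\mu/2)$. Take
\[
c=\sup\{\kappa\in[0,\mu/2]:f(\kappa)\geq0\},
\]
so that $f(\kappa)(\kappa-c)\leq0$ for every $\kappa$. If $\theta>0$, then $f(\mu/2)=0$ and
$c=\mu/2$; hence $\theta c=\theta\mu/2$ always. Since $q+H=\theta+f+H_2$ and
$H_2(\kappa)(\kappa-c)\leq M\kappa$, we get
\begin{equation}\label{pointwise}
\kappa+(q+H(\kappa))(\kappa-c)\leq(\theta+1+M)\kappa-\theta\mu/2 .
\end{equation}

\medskip\noindent
[The upper bound of the risk]\quad As $r$ is non-increasing,
$(\kappa-\mu)\{r(\kappa)-r(\mu)\}\leq0$, and taking expectations gives the correlation
inequality $E_w[\kappa r]\leq\mu E_w[r]$. Now
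\begin{align*}
wE_w[\kappa(\kappa-\mu/2)]
&\leq wE_w[\kappa(\kappa-c)]
 &&\text{since $c\leq\mu/2$}\\
&\leq(\theta+1+M)E_w[\kappa\rho]-\frac{\theta\mu}{2}E_w[\rho]
 &&\text{by \eqref{parts}, \eqref{pointwise} and $\rho\geq0$}\\
&\leq\frac{\theta+1+M}{b}E_w[\kappa r]-\frac{\theta\mu}{2}E_w[r]
 &&\text{by Lemma \ref{lem:weight}}\\
&\leq\Bigl(\frac{\theta+1+M}{b}-\frac{\theta}{2}\Bigr)\mu E_w[r]
 &&\text{by the correlation inequality.}
\end{align*}
The factor in parentheses is positive and increasing in $\theta\in[0,q]$, and at $\theta=q$ it
equals $(p-\delta)/2$. Since $0\leq r\leq1$, the last line is at most $(p-\delta)\mu/2$. By
\eqref{risk},
\[
E_\beta\|\hat\beta-\beta\|^2\leq p-2\delta E_\beta[\mu]\leq p .\qedhere
\]
\end{proof}

The theorem of \citet{MM2023} has an additional non-positive term in its condition, so it
follows at once.

\begin{corollary}[{\citealp[Theorem 3.1]{MM2023}}]\label{cor:MM}
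In \eqref{prior}, let $-p/2\leq a<p/2-2$, $0<b<1$ and $\lim_{\kappa\to0}H(\kappa)=0$. Then the
estimator \eqref{estimator} is minimax whenever
\begin{equation}\label{old}
\frac{3p}{2}+a-\frac{p+2a+2+2M}{b}+\min\{0,\,p/2+a+2+H_1(1)\}\geq0 .
\end{equation}
\end{corollary}

\begin{proof}
Condition \eqref{old} forces $M<\infty$ and $H_1(1)=\inf H>-\infty$. Since $H_1(1)\leq H\leq M$,
the function $H$ is bounded and \ref{A.1} holds. Finally, \eqref{old} implies \eqref{condition}.
\end{proof}

\section{Choices of $h(\kappa)$}
\label{sec:examples}
Let $-p/2<a<p/2-2$. If $H$ satisfies \ref{A.1} and is non-increasing, then $M=0$, and
Theorem~\ref{thm:main} gives minimaxity for
\begin{equation}\label{range}
\frac{p+2a+2}{3p/2+a}\leq b<1 .
\end{equation}
So the whole range found by \citet{Maruyama1998} for $h\equiv1$ remains valid for every such
$h$. Condition \eqref{old} gives this whole range only if $H(1)\geq-(p/2+a+2)$. When
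$H(1)\leq-p$ it holds for no $b\in(0,1)$, because $\delta<p/2-a-2$. Two families from
Section 4 of \citet{MM2023} illustrate the difference.

\subsection{Log-adjusted prior}
For $h(\kappa)=\{1+c_1\log(1/\kappa)\}^{c_2}$ with $c_1,c_2>0$, the function
\[
H(\kappa)=-\frac{c_1c_2}{1+c_1\log(1/\kappa)}
\]
decreases from $0$ to $-c_1c_2$. Hence \eqref{range} is sufficient for all $c_1,c_2>0$, and the
earlier restriction $c_1c_2\leq p/2+a+2$ is unnecessary.

\subsection{Hypergeometric inverted-beta prior}
The priors of \citet{PS2012} have $h(\kappa)=(1+c_3\kappa)^{-1}e^{d\kappa}$, so that
\[
H(\kappa)=d\kappa-\frac{c_3\kappa}{1+c_3\kappa}.
\]
This is bounded and non-increasing for $c_3\geq0$ and $d\leq0$. Hence \eqref{range} is
sufficient for all these priors, however large $|d|$ is. The half-Cauchy prior itself
($a=b=1/2$, $c_3=d=0$) satisfies neither \eqref{condition} nor \eqref{old}; for its minimaxity,
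see \citet{MM2024}.

\end{document}
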